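# Condensation of the jumps of Dunkl processes: the critical time for macroscopic cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $N$ particles of a Dunkl process of type $A$ follow Dyson's Brownian motion and exchange places at inverse-square rates. After a time $t$ they have undergone a random permutation. It is proved that this permutation has a sharp phase transition when $N\to\infty$ and $t/\log N\to\theta\in(0,\infty)$. The result holds for all $\beta\in[1,\infty]$. The initial configuration, measured in units of $\sqrt{\beta/2}$, is assumed to occupy a length $O(N)$ and to follow a bounded density profile $\rho$ down to a polylogarithmic scale. For $0<\alpha<1$, the particles in cycles of length at least $N^\alpha$ have the density $(\rho^2-2\alpha/(\pi^2\theta))_+^{1/2}$, which does not depend on $\beta$. Macroscopic cycles exist exactly when $\theta>2/(\pi\|\rho\|_\infty)^2$. Their density is the same expression with $\alpha=1$, and their lengths obey the Poisson–Dirichlet law. For the semicircle profile they contain a fraction $(1-t_c/t)_+$ of the particles, as in the condensation of a trapped ideal Bose gas in one dimension.

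## 1. Introduction

### 1.1 Motivation from random permutations in physics

Feynman [9] described Bose–Einstein condensation as the appearance of long cycles in a random permutation of particles. Tóth [18] gave a similar description of the quantum Heisenberg ferromagnet using the *interchange process*, in which pairs of particles are transposed at given rates.

On the complete graph, Schramm [17] showed that the macroscopic cycles of this process obey the Poisson–Dirichlet law PD(1). On $\mathbb Z^d$, infinite cycles at sufficiently large times were obtained by Elboim and Sly [8] for $d\ge5$, and recently by Klippel [12] for $d\geq3$. These lattice results do not locate the transition.

Inverse-square rates on a line are a marginal case, because a single particle is then only barely recurrent. For special fixed positions of the sites, the corresponding spin chains are integrable, and their thermodynamics was computed by Haldane [10] and Polychronakos [14]. Those calculations depend on the exact positions of the sites.

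### 1.2 Dunkl processes and their jumps

A Dunkl process [16] of type $A$ is an inverse-square interchange process whose sites perform Dyson's Brownian motion. Andraus [2] studied the steady-state and freezing regimes of Dunkl processes and observed that both regimes lose the information carried by the jumps. He asked whether the jumps correspond to a physical phenomenon, and whether these processes have phase transitions out of equilibrium.

He later showed that the mean jump rate diverges as $\beta\downarrow1$, and related the frozen jump process to the Polychronakos–Frahm chain [3]. A tagged particle of the frozen process is studied by Wang [19]. The present paper concerns the cycle structure of the whole permutation, at finite $\beta$ and for general initial configurations.

### 1.3 Main results

Let $\beta\ge1$, let $t$ be of order $\log N$, and assume the density hypothesis (H) of Section 2. Theorem 1 gives the following.

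- The jumps condense into macroscopic cycles at the time $t_c=2\log N/(\pi\|\rho\|_\infty)^2$, to leading order.
- The spatial density of the particles in long cycles is found explicitly at every polynomial length scale, and it is independent of $\beta$.
- Above $t_c$, the normalized lengths of the macroscopic cycles converge to PD(1).

The proof does not use integrability. The exchanges are switched on in order of their range, in the spirit of Polchinski's flow equation [13], and each new exchange merges two cycles or splits one, as in [17]. The effect of merging is controlled by a law of large numbers. The effect of splitting is computed from a determinant identity. This identity rests on the rank-one property of transpositions that also underlies the formula of Alon and Kozma [1].

The paper is arranged as follows. Section 2 states the theorem, and Section 3 introduces the decomposition by scale. Merging and splitting are treated in Sections 4 and 5. The theorem is proved in Section 6, and open questions are collected in Section 7.

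## 2. Setting

After the positions are divided by $\sqrt{\beta/2}$, the generator $\frac12\sum_iT_i^2$ of the Dunkl process of type $A$ becomes
$$
\frac1\beta\Delta+\sum_{i<j}\Big[\frac{\partial_i-\partial_j}{y_i-y_j}-\frac{1-\sigma_{ij}}{(y_i-y_j)^2}\Big],
$$
where $\sigma_{ij}$ exchanges two coordinates. The frozen case $\beta=\infty$ is allowed. The radial part $y_1(s)<\dots<y_N(s)$ obeys
$$
dy_i=\sqrt{2/\beta}\,dW_i+\sum_{j\ne i}\frac{ds}{y_i-y_j},\qquad y_i(0)=x_i ,
$$
and has no collisions for $\beta\ge1$. Given the radial path, the particles of ranks $i$ and $j$ are exchanged at the times of independent Poisson processes with rates $(y_i(s)-y_j(s))^{-2}$; see [6].

Particles are labelled by their initial ranks. Let $Y_a(s)$ be the position of particle $a$, and let $\tau(a)$ be its rank at time $t$. Denote by $\ell_a$ the length of the cycle of $\tau$ containing $a$.

**Hypothesis (H).** There are constants $K$ and $\kappa\ge5$ and a measurable function $\rho$ such that, with $D=(\log N)^\kappa$:

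1. $|x_a|\le KN$ for all $a$, and no interval of length $D$ contains more than $KD$ of the $x_a$.
2. For almost every $\xi$, one has $D^{-1}\#\{a:v\le x_a<v+D\}\to\rho(\xi)$ whenever $v/N\to\xi$.

**Theorem 1.** *Let $\beta=\beta_N\in[1,\infty]$, assume (H), and let $t/\log N\to\theta\in(0,\infty)$. Put*
$$
\rho_\alpha(\xi)=\Big(\rho(\xi)^2-\frac{2\alpha}{\pi^2\theta}\Big)_+^{1/2},\qquad m=\int\rho_1(\xi)\,d\xi .
$$

*(i) If $L=o(N)$ and $\log L/\log N\to\alpha\in(0,1]$, then*
$$
\frac1N\sum_{a:\ \ell_a\ge L}\delta_{x_a/N}\longrightarrow\rho_\alpha(\xi)\,d\xi
$$
*weakly in probability.*

*(ii) The cycle lengths of $\tau$, arranged in decreasing order and divided by $N$, converge in law to $m$ times a PD(1) sequence.*

For equally spaced particles, $x_a=a$, the theorem gives $t_c=(2/\pi^2)\log N$ and a condensed fraction $(1-t_c/t)_+^{1/2}$.

For the semicircle profile $\rho(\xi)=\frac1{2\pi}\sqrt{4-\xi^2}$, it gives $t_c=2\log N$ and
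$$
\rho_1(\xi)=\frac1{2\pi}(4m-\xi^2)_+^{1/2},\qquad m=(1-2/\theta)_+ .
$$
The condensate is thus a smaller semicircle. If $t$ is read as an inverse temperature, its mass is the condensate fraction of the trapped one-dimensional Bose gas [11].

The second example includes the steady state. For fixed finite $\beta\geq1$, the process started at the origin is distributed at time $N$ as a $\beta$-Hermite ensemble with this profile. The local law of [5] gives, with high probability, an error of at most $(\log N)^C/(N\eta)$ for its Stieltjes transform at height $\eta$ above the limiting support. The number of particles outside that support is tight [15]. Hence (H) holds in probability for large $\kappa$, and Theorem 1 applies to the jumps performed during $[N,N+t]$.

## 3. Decomposition of the jumps by scale

Set
$$
\Lambda=\exp\big((\log t)^2\big).
$$
Then $\Lambda$ dominates every power of $t$, and every positive power of $t$ dominates $\log\Lambda$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-t^c}$ for some $c>0$. This property survives the intersection of $\Lambda^{C}$ events. Constants $c,C$ may change between occurrences. For an interval $I$, the notation $a\in I$ means $x_a\in I$, and $|I|$ is the length of $I$.

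### 3.1 The truncated models

Define
$$
k_r(y-y')=\frac6{r^2}\Big(1-\frac{|y-y'|}r\Big)_+=\frac6{r^3}\int \mathbf 1_{[v,v+r]}(y)\,\mathbf 1_{[v,v+r]}(y')\,dv. \tag{1}
$$
Then $\int_0^\infty k_r(d)\,dr/r=d^{-2}$. Each exchange can therefore be given a *scale* $r$, so that the marked exchanges form a Poisson process of intensity $k_r(y_i(s)-y_j(s))\,ds\,dr/r$.

*Model $r$* keeps only the exchanges of scale at most $r$. Its permutation is $\tau_r$, its cycle lengths are $\ell_a(r)$, and $\tau_\infty=\tau$. Its exchange rate at distance $d$ is $r^{-2}j(d/r)$, where
$$
j(d)=(d^{-2}-3+2|d|)\,\mathbf 1_{|d|<1}.
$$
The omitted exchanges have rate at most $\min(d^{-2},3r^{-2})$.

A label $a$ is said to *cross* $v$ in model $r$ if $v$ lies in the convex hull of its trajectory and the point $x_{\tau_r a}$.

**Lemma 2.** *There is a set of radial paths, of probability tending to one, on which the following statements hold conditionally on the path, for each $r\in[D,\infty]$.*

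*(a) $|y_i(s)-x_i|\le D$ for all $i$ and $s\le t$. In particular, an interval of length $l\ge D$ never contains more than $Cl$ particles.*

*(b) Let $\Delta_a(n)$ be the largest distance from $x_a$ reached in model $r$ by the trajectories of $a,\tau_ra,\dots,\tau_r^na$. Then $\mathbb E\Delta_a(n)\le(n+1)t^C$, and w.o.p. $\max_a\Delta_a(n)\le(n+r)t^C$.*

*(c) For each $v$, w.o.p. at most $t^C$ labels cross $v$ in model $r$.*

*(d) For $q\ge D$, the trajectories of model $r$ satisfy*
$$
\mathbb E\sum_b\int_0^t|k_q(Y_a-Y_b)-k_q(x_a-x_b)|\,ds\le t^C/q^2 .
$$
*The same bound holds if trajectories are named by their final ranks.*

*Proof.* Consider model $t^2$. The mean displacement caused by an exchange of full rate cancels the repulsion between the same two particles. Hence $Y_a$ is a martingale plus a drift of absolute value at most $\sum_b\min(|Y_a-Y_b|^{-1},2t^{-2})$.

Stop when some particle has moved by more than $D$. Before that time, (H) bounds the drift by $C(Dt^{-2}+\log N)$, whose time integral is $o(D)$. The martingale has jumps at most $t^2$ and predictable quadratic variation at most $CDt$. By Bernstein's inequality for martingales, the event
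$$
\Omega=\{\text{no particle of model }t^2\text{ moves by more than }D\}
$$
fails with probability at most $2Ne^{-cD/t^2}$. Retain the radial paths for which its conditional failure probability is at most $N^{-10}$. Sorting does not increase the maximum distance between two configurations, so (a) follows.

Call an exchange *long* if its scale exceeds $t^2$. Follow the trajectories of $a,\tau_ra,\dots$ until the cycle closes, revealing exchanges as they are met, as in [4]. Each exchange is used at most twice. On $\Omega$, a piece of trajectory without long exchanges has diameter at most $2D$. Therefore
$$
\Delta_a(n)\le3D(n+1)+2\sum(d+2D),
$$
where the sum runs over the lengths $d$ of the long exchanges discovered. By (a), this sum has compensator at most $(n+1)t^C$, and its increments are at most $3r$. Bernstein's inequality gives (b), with a failure probability small enough for a union bound over $a$. The same argument applies backwards in time.

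On $\Omega$, a label that crosses $v$ either starts in $[v-3D,v+3D]$ or uses a long exchange whose span meets this interval. The number of such exchanges is Poisson with mean at most $t^C$. This proves (c).

For (d), replace first $Y_a$ by $x_a$ and then $Y_b$ by $x_b$. The Lipschitz constant of $k_q$ is $6q^{-3}$. By (a) and (b), the first replacement costs $t^C/q^2$, and so does the second for $|x_b-x_a|\le2q$. Any other $b$ contributes at most
$$
6tq^{-2}\,\mathbb P\big(\Delta_b(0)\ge|x_b-x_a|/2\big)\le t^Cq^{-2}/|x_b-x_a| .
$$
Summation over $b$ costs a factor $C\log N$. ∎

From now on a sequence of such radial paths is fixed, and all probabilities are conditional on it. It suffices to prove Theorem 1 in this form.

### 3.2 The flow equation

Inserting an exchange between the trajectories of $a$ and $b$ multiplies the permutation on the right by $(a\,b)$. As $\log r$ increases, this happens at the rate
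$$
k_{ab}=\int_0^tk_r(Y_a-Y_b)\,ds\le 6t/r^2 .
$$
Let $\lambda=\lambda(r)$ be nonincreasing, and write a dot for $d/d\log r$. Put
$$
f_a=e^{-\lambda\ell_a},\qquad w_a=\lambda\ell_af_a\le1-f_a .
$$

Merging the cycles of $a$ and $b$ changes $\sum_af_a$ by $-\ell_af_a(1-f_b)-\ell_bf_b(1-f_a)$. When the cycle of $a$ splits, each piece of length $n$ contributes $n(e^{-\lambda n}-f_a)$. Thus $\sum_af_a$ has jumps of size at most $1/\lambda$, and its drift is
$$
\sum_a\Big\{\ell_af_a\Big[-\dot\lambda-\sum_bk_{ab}(1-f_b)\Big]+\sum_{n<\ell_a}ne^{-\lambda n}k_{a,\tau_r^na}+\zeta_a\Big\},\qquad|\zeta_a|\le\frac{6t}{r^2}\ell_a^2f_a . \tag{2}
$$
The term $\zeta_a$ corrects for including the cycle of $a$ in the sum over $b$, and for omitting $f_a$ from the splitting term.

## 4. The local density of long cycles

Define
$$
p_I(r,\lambda)=\frac1{|I|}\sum_{a\in I}\mathbb E\big(1-e^{-\lambda\ell_a(r)}\big).
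$$
The parameter $\lambda$ is called *admissible* for $r$ if $t^{2/3}\le\lambda r\le t^2$.

### 4.1 A flow inside an interval

Fix a model $\bar r$ and an interval $I$. Let $B$ be the set of labels in $I$, and let $B_s$ be the set of ranks they occupy at time $s$. Call an exchange *internal* if both of its ranks lie in $B_s$.

Internal exchanges do not change $B_s$. Given all other exchanges, they form a Poisson process with the original intensity on the pairs in $B_s$. To see this, construct the model from two independent Poisson processes, using the second only for pairs in $B_s$.

For $r\le\bar r$, delete the internal exchanges of scale larger than $r$. Call the result *hybrid $r$*, and set
$$
F_r=\sum_c|c\cap B|\,e^{-\lambda(r)|c\cap B|},
$$
where $c$ runs over its cycles.

**Lemma 3.** *Suppose that in model $\bar r$ at most $Z$ labels of $B$ are outside $I$ at any one time. With $\nu=-\dot\lambda/\lambda$, the drift of $F_r$ is at most*
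$$
\nu Z+\frac{\nu^2\lambda r(|I|+r)}{24t}+\frac{12t|B|}{r^2\lambda^2}. \tag{3}
$$

*Proof.* Formula (2) applies to the first-return permutation on $B$. Each of its last two terms is at most $6t/(r\lambda)^2$ per label. Put $W=\sum_{a\in B}w_a$. By (1) and the Cauchy–Schwarz inequality,
$$
\sum_{a,b\in B}k_{ab}w_aw_b\ge\frac{6t\,(W-Z)_+^2}{r(|I|+r)} .
$$
The first term of (2), summed over $a$, is at most $\nu W-\lambda^{-1}\sum k_{ab}w_aw_b$. Maximizing over $W$ gives (3). ∎

For $\lambda=t^{2/3}/r$ and $r\le C|I|$, with $|I|\ge D$, the bound (3) is at most $Z+C|I|t^{-1/3}$.

### 4.2 A law of large numbers

**Lemma 4.** *Let $\lambda$ be admissible for $r$.*

*(a) If $\Lambda^{29}\le r\le\Lambda^{30}$ and $|I|\ge r$, then $p_I(r,\lambda)=\#\{a\in I\}/|I|+o(1)$.*

*(b) Fix $\delta>0$. Let $\Lambda^{30}\le r\le N$, $r_0=r/\Lambda$ and $\delta r\le|I|\le r$. Then w.o.p.*
$$
p_I(r_0,t^{2/3}/r_0)-o(1)\le\frac1{|I|}\sum_{a\in I}\big(1-e^{-\lambda\ell_a(r)}\big)\le p_I(r_0,t^2/r_0)+o(1).
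$$
*The upper bound also holds with $\ell_a(\infty)$ in place of $\ell_a(r)$. All errors are uniform.*

*Proof.* Use Lemma 3 with $\bar r=r$ and with the parameter $t^{2/3}/q$ at scale $q$. Then $\sum_{a\in I}e^{-\lambda\ell_a(r)}\le F_r$, and $Z\le t^C$ w.o.p. by Lemma 2(c).

For (a), start at $q=t^{1/2}$, where $F_q\le|B|e^{-t^{1/6}}$. Integrating (3) over $O(\log\Lambda)$ units of $\log q$ gives $\mathbb EF_r=o(|I|)$.

For (b), first consider model $r_0$ with an admissible $\lambda_0$. Cut $I$ into pieces of length comparable to $r_0\sqrt\Lambda$. A cycle contributes at most $1/\lambda_0\le r_0$ to $\sum_{a\in I}e^{-\lambda_0\ell_a(r_0)}$. By Lemma 2(c), the cycles that cross an endpoint of some piece contribute $o(r)$ w.o.p. The cycles confined to a piece are determined by the exchanges having an endpoint in it, so nonadjacent pieces are independent. Hoeffding's inequality shows that the sum is w.o.p. within $o(r)$ of its mean.

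*Upper bound.* Let $n_1=r_0t^{-3/2}$. W.o.p. at most $Crt/r_0$ exchanges of scale larger than $r_0$ have an endpoint in $I$. Each touches at most two cycles of model $r_0$. Thus the cycles of length at most $n_1$ that meet $I$ persist in all later models, except for a total of
$$
n_1(Crt/r_0+t^C)=o(r)
$$
labels. Since $\lambda n_1\to0$ and $n_1t^2/r_0\to\infty$, the upper bound follows.

*Lower bound.* Between $r_0$ and $r$, the integrated drift of $F_q$ is at most $o(r)$. Its jumps are at most $qt^{-2/3}$ and occur at total rate at most $Crt/q$. Its predictable quadratic variation is therefore at most $Cr^2t^{-1/3}$. Bernstein's inequality gives $F_r\le F_{r_0}+o(r)$ w.o.p.

It remains to compare hybrid $r_0$ with model $r_0$. Consider the exchanges of scale in $(r_0,r]$ between $B_s$ and its complement. Such an exchange either spans an endpoint of $I$ or involves a label that has already crossed one. W.o.p. there are at most $t^C$ exchanges of the first kind. There are also at most $t^C$ such labels, and each meets these exchanges at rate at most $C/r_0$. So the total number is at most $t^C$ w.o.p.

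Also $|\tau_r(B)\setminus B|\le t^C$ w.o.p. Hence all but $t^C$ of the hybrid cycles that meet $B$ lie in $B$ and are cycles of model $r_0$. With $\lambda_0=t^{2/3}/r_0$, this gives
$$
F_{r_0}\le\sum_{a\in I}e^{-\lambda_0\ell_a(r_0)}+t^Cr_0 ,
$$
and the lower bound follows. ∎

## 5. The rate at which cycles are split off

### 5.1 Setting

Let $B=[v,v+r]$, and define
$$
\Gamma_N(h)=\frac t{r^2}\,\mathbb E\sum_{a\in B}\ \sum_{0\le n<\ell_a(r)}e^{-hnt/r}\,\mathbf 1\{\tau_r^na\in B\},\qquad
\Sigma(v,r,h)=-6\Gamma_N'(h).
$$
By (1), $\Sigma/t$ is the local density of the splitting term in (2) at $\lambda=ht/r$, with the rates evaluated at the initial positions. One always has $0\le\Sigma\le C/h^2$.

**Proposition 5.** *Consider a sequence of parameters such that $\Lambda^{30}\le r\le N$, $\phi$ lies in a compact subset of $(0,\infty)$, $\epsilon\le\phi/10$ and $|h-6\phi|\le7\epsilon$. Suppose that for every fixed bounded interval $V$ and every $A>1$:*

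1. *the ratio $\#\{a\in v+rV:\ell_a(r)>r/t\}/(r|V|)$ lies in $[\phi-\epsilon,\phi+\epsilon]$ with probability tending to one;*
2. *$\mathbb E\,\#\{a\in v+rV:A^{-1}\le t\ell_a(r)/r\le A\}=o(r)$.*

*Then*
$$
\Sigma(v,r,h)=\frac1{\pi^2\phi}+O(\epsilon)+o(1).
$$

The difficulty is that an orbit returns many times to exchanges it has already used. Lemma 2 only bounds its displacement in $r/t$ steps by $rt^C$, whereas the proposition needs its law at scale $r$.

### 5.2 Setup for the proof

The next lemma replaces the orbit by a Markov chain. Permutations act on functions by composition.

Let $\sigma$ be a fixed permutation. Let $T$ be a product of transpositions in a fixed order, each present independently with its own probability, and put $\tau'=T\sigma$. Fix $0<z<1$. Discard each cycle $c$ of $\tau'$ independently with probability $z^{|c|}$, and let $P$ be the union of the remaining cycles.

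Let $\mathcal G$ be generated by $P$ and by the paths of the discarded labels through the factors of $T$. A factor is *free* if neither of its sites holds a discarded label when its turn comes. Let $M$ be the mean of the matrix $\tau'|_P$ when the free factors are resampled from their original laws and the others are retained. Then $M$ is doubly stochastic on $P$.

**Lemma 6.** $\ \mathbb E\big[(1-z\tau'|_P)^{-1}\,\big|\,\mathcal G\big]=(1-zM)^{-1}$.

*Proof.* Specifying the paths of a fixed invariant set of labels determines the non-free factors and leaves the free ones independent. The probability that exactly this set is discarded is proportional to
$$
\prod_{c\subset P}(1-z^{|c|})=\det(1-z\tau'|_P).
$$
Changing one free factor changes $\tau'|_P$ by a matrix of rank one. So every minor of $1-z\tau'|_P$ is affine in each free indicator, and its mean is the corresponding minor of $1-zM$. Cramer's rule completes the proof. ∎

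Write $n(a,b)=\min\{n\ge0:\tau'^na=b\}$, with $z^\infty=0$. For $a\in P$, the $(a,b)$ entry of $(1-z\tau'|_P)^{-1}$ is $z^{n(a,b)}/(1-z^{\ell_a})$. Extending $(1-zM)^{-1}$ by zero outside $P$, one obtains
$$
\mathbb E\,z^{n(a,b)}=\mathbb E\,(1-zM)^{-1}_{ab}. \tag{4}
$$

### 5.3 Proof of Proposition 5

The limit of $\Gamma_N(h)$ is first found for each fixed $h>0$. Put $z=e^{-ht/r}$ and $R=r\Lambda^{-6}$.

**Step 1: reduction to Lemma 6.** Let $\sigma=\tau_R$, and name the trajectories of model $R$ by their final ranks. Then $\tau_r$ is $\sigma$ followed by the transpositions of these names that come from exchanges of scale in $(R,r]$.

Let $U=[v-r\Lambda,v+r\Lambda]$. Construct $T$, independently of $\sigma$, by including each pair $a,b\in U$ with probability
$$
J_{ab}=t\int_R^rk_q(x_a-x_b)\,\frac{dq}q,\qquad\text{so that}\quad\sum_bJ_{ab}\le\frac{Ct}R .
$$
By Lemma 2(d), the true transpositions within $U$ can be coupled to equal those of $T$, except with probability $|U|t^C/R^2=o(1)$. Except with probability of the same order, the true transpositions touching $U$ are pairwise disjoint, so their order is irrelevant.

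By Lemma 2(b), with probability tending to one, all orbits of $\tau_r$ and $\tau'=T\sigma$ that start within $O(r)$ of $v$ agree for $r$ steps. Since $z^r=e^{-ht}$, one may replace $\tau_r$ by $\tau'$ both in $\Gamma_N$ and in the hypotheses.

Apply Lemma 6 conditionally on $\sigma$. Let $\Pi$ be the permutation of $P$ obtained by omitting all free factors. Conjugating the free factors past the retained ones gives
$$
Mu=(Su)\circ\Pi ,
$$
where $S$ is a product of doubly stochastic matrices, one for each free factor.

W.o.p. at most $\Lambda^8$ present factors are retained. Pairs that meet one of them have total weight at most $C\Lambda^8t/R$. Every other pair is unchanged by the conjugation, and it is free exactly when both of its sites lie in $P$. Terms with two jumps have total weight at most $C|U|(t/R)^2$. Since $r\ge\Lambda^{30}$, the entries of $S-1-\mathcal L$ therefore have absolute sum at most $r^{-1/2}$. Here $\mathcal L$ is the symmetric generator on $P$ with Dirichlet form
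$$
\mathcal E(u)=\tfrac12\sum_{a,b\in P\cap U}J_{ab}(u_a-u_b)^2 .
$$
Below, this event and the event of Lemma 2(b) for $\sigma$ are assumed to hold. Inner products are sums over $P$.

**Step 2: energy estimates.** For $0\le f\le1$, let $u=(1-z)(1-zM)^{-1}f$, so that $0\le u\le1$. Step 1 gives
$$
\langle u,Mu\rangle\le\tfrac12\big(\|u\|^2+\|Su\|^2\big)\le\|u\|^2-\mathcal E(u)+Cr^{-1/2}.
$$
Consequently,
$$
(1-z)\|u\|^2+z\,\mathcal E(u)\le(1-z)\langle u,f\rangle+Cr^{-1/2}. \tag{5}
$$

On an interval $Q\subset U$ with $R\le|Q|\le r/4$, one has $J_{ab}\ge ct/|Q|^2$. Let $N_Q$ be the number of labels of $P$ in $Q$, let $u_Q$ be the average of $u$ over them, and let $\mathcal E_Q$ be the part of $\mathcal E$ inside $Q$. Then
$$
N_Q\sum_{a\in P\cap Q}(u_a-u_Q)^2\le C|Q|^2\,\mathcal E_Q(u)/t . \tag{6}
$$

**Step 3: transpositions that touch discarded cycles.** Work on the event that the present transpositions are disjoint. Call one *mixed* if exactly one of its sites lies in $P$. The claim is that, for transpositions within $O(r)$ of $v$,
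$$
\mathbb E\sum_{\{a,b\}\text{ mixed}}|x_a-x_b|=o(rt). \tag{7}
$$

Removing a mixed transposition merges two cycles. In the merged cycle, the discarded piece is the arc from $b$ to $a$, for one of the two orderings of the pair. Each ordering therefore has probability at most
$$
\frac{J_{ab}}{1-J_{ab}}\,\mathbb E\big[z^{n(b,a)}(1-z^{\ell_b-n(b,a)});\ n(b,a)<\infty\big]\le2J_{ab}\,\mathbb E\big[\mathbf 1_P(b)z^{n(b,a)}\big].
$$
By (1), it is enough to prove, for each $q\in[R,r]$, that
$$
\mathbb E\sum_{a,b\in Q}\mathbf 1_P(b)z^{n(b,a)}\le Cq^2t^{-1/4} \tag{8}
$$
on average over intervals $Q$ of length $q$ whose position ranges over a length comparable to $r$. Indeed, the left side of (7) is then at most $Crt^{3/4}\log\Lambda$.

For $q>r/4$, the sum in (8) is at most $Cq/(1-z)\le Cq^2/t$. Otherwise, double $Q$ concentrically to obtain $Q=Q_0\subset\dots\subset Q_k$, with $r/8<|Q_k|\le r/4$ and $k\le C\log\Lambda$. Put $\delta=t^{-1/3}$. Call $Q$ *sparse* if $N_{Q_i}<\delta|Q_i|$ for some $i$.

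For fixed $i$, the intervals $Q_i$ satisfying this inequality have a subcover of overlap at most two. Their union thus contains at most $C\delta r$ labels of $P$. The sum in (8) is at most $CqN_Q$, so the sparse intervals contribute at most $Cq^2\delta\log\Lambda$ to the average.

If $Q$ is not sparse, take $f=\mathbf 1_Q$. By (6),
$$
|u_{Q_i}-u_{Q_{i+1}}|^2\le \frac{C\mathcal E(u)}{t\delta^2},\qquad\text{and also}\qquad u_{Q_k}^2\le \frac{C\|u\|^2}{\delta r}.
$$
Together with (5) and $\langle u,f\rangle\le Cqu_Q$, this yields
$$
u_Q^2\le\frac{C\log^2\Lambda}{t\delta^2}\big((1-z)q\,u_Q+r^{-1/2}\big).
$$
Since $q/r\ge\Lambda^{-6}\ge r^{-1/4}$, it follows that
$$
\langle\mathbf 1_Q,(1-zM)^{-1}\mathbf 1_Q\rangle\le\frac{Cq^2\log^2\Lambda}{t\delta^2}.
$$
Sparseness is $\mathcal G$-measurable. By Lemma 6, the left side dominates the conditional expectation of the sum in (8). This proves (8), and hence (7).

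**Step 4: the small scales produce no drift.** Now take $f=\mathbf 1_B$. By (5), $\mathcal E(u)\le Ct$. Let $g(x)=\psi((x-v)/r)$ with $\psi\in C_c^\infty(\mathbb R)$.

Smooth the positions along the orbits of $\sigma$:
$$
\bar x_a=\frac1{n_0}\sum_{0\le n<n_0}x_{\sigma^na},\qquad n_0=\lfloor R/\Lambda\rfloor,\qquad\gamma_a=g(\bar x_a).
$$
Lemma 2(b) gives
$$
|\bar x_a-x_a|\le Rt^C,\qquad|\bar x_{\sigma a}-\bar x_a|\le\Lambda t^C,\qquad\mathbb E|\bar x_a-x_a|\le n_0t^C . \tag{9}
$$
The claim is that, in probability,
$$
\mathcal D:=\sum_{a\in P}(\gamma_{\Pi a}-\gamma_a)u_a=o(t). \tag{10}
$$

Partition the line into intervals $Q$ of length $R_1=R\Lambda^2$. Let $\bar u(x)=u_Q$ on $Q$, with $u_Q=0$ if $N_Q=0$. The function $g'\bar u$ has a primitive, and $\Pi$ permutes $P$, so
$$
\sum_{a\in P}\int_{\bar x_a}^{\bar x_{\Pi a}}g'\bar u\,dx=0 .
$$
This is the essential use of one dimension. It follows that
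$$
\mathcal D=\sum_{a\in P}\Big(\int_{\bar x_a}^{\bar x_{\sigma a}}+\int_{\bar x_{\sigma a}}^{\bar x_{\Pi a}}\Big)g'(x)\big(u_a-\bar u(x)\big)\,dx .
$$

The second integral vanishes unless $\{\sigma a,\Pi a\}$ is mixed. By (7), (9) and the independence of $T$ and $\sigma$, these integrals have expected absolute sum at most
$$
o(t)+(t/R)\,n_0t^C=o(t).
$$

Each first integral is at most $C\Lambda t^C/r$ times $\sup|u_a-\bar u(x)|$ over its range. On this range $\bar u(x)=\bar u(x_a)$, unless $x_a$ is within $2Rt^C$ of a partition point. By (6) and the Cauchy–Schwarz inequality, the $O(r/R_1)$ relevant intervals satisfy
$$
\sum_Q\sum_{a\in P\cap Q}|u_a-u_Q|\le CR_1\sum_Q\sqrt{\mathcal E_Q(u)/t}\le C\sqrt{rR_1}.
$$
The first integrals therefore total at most $\Lambda t^C(\sqrt{R_1/r}+R/R_1)=o(1)$. This proves (10).

Multiply the equation $u=(1-z)f+z(Su)\circ\Pi$ by $\gamma\circ\Pi$ and sum over $P$. The result is
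$$
(1-z)\big(\langle\gamma,u\rangle-\langle\gamma\circ\Pi,f\rangle\big)+z\,\mathcal E(\gamma,u)=-\mathcal D+o(1).
$$
Put $g_a=g(x_a)$. By (9), $|\gamma_a-g_a|\le t^CR/r$, so $\mathcal E(\gamma-g)\le t^CR/r$. Moreover, $\Pi=\sigma$ except at $o(r)$ labels. Hence
$$
\frac hr\langle g,u-f\rangle+\frac1t\,\mathcal E(g,u)\longrightarrow0\quad\text{in probability.} \tag{11}
$$

**Step 5: the limit and its constant.** Rescale positions to $(x_a-v)/r$ and give each label the mass $1/r$. Pass to a subsequence along which $\phi$ and $\epsilon$ converge and the empirical measure of $\{a:\ell_a>r/t\}$ converges vaguely in law. By hypothesis 1, the limit has a possibly random density $p$ with $|p-\phi|\le\epsilon$. By hypothesis 2, the empirical measure of $P$ has the same limit for every $h$.

Along a further subsequence, the measure with weights $u_a$ converges jointly to $u(x)p(x)\,dx$. Put $\chi=\mathbf 1_{[0,1]}$ and
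$$
\mathcal E_p(u)=\tfrac12\iint j(x-y)\,p(x)p(y)\big(u(x)-u(y)\big)^2dx\,dy .
$$
For $|x_a-x_b|\ge R$, one has exactly $J_{ab}=tr^{-2}j((x_a-x_b)/r)$. By (5) and weak lower semicontinuity, $u\in L^2$ and $\mathcal E_p(u)<\infty$. That is, $u\in H^{1/2}(\mathbb R)$.

Pairs at rescaled distance less than $\delta$ contribute $O(\sqrt\delta)$ to $\mathcal E(g,u)/t$, by the Cauchy–Schwarz inequality. The contribution of the other pairs is linear in $u$ and passes to the limit. Thus (11) becomes
$$
h\int p\,\psi\,(u-\chi)\,dx+\mathcal E_p(\psi,u)=0,\qquad\psi\in C_c^\infty(\mathbb R). \tag{12}
$$
This coercive problem has a unique solution $u_h\in H^{1/2}(\mathbb R)$. By (4),
$$
\Gamma_N(h)\longrightarrow h^{-1}\,\mathbb E\int p\chi u_h\,dx\qquad\text{for every }h>0 .
$$
The functions $\Gamma_N$ are convex, so their derivatives converge locally uniformly. The resolvent identity then gives
$$
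\Sigma(v,r,h)\longrightarrow 6h^{-2}\,\mathbb E\int p\,u_h^2\,dx .
$$

Replacing $(p,h)$ by $(\phi,6\phi)$ changes the quadratic form in (12) by a relative amount $O(\epsilon)$, and changes its source by $O(\epsilon)$ in $L^2$. It therefore changes $u_h$ by $O(\epsilon)$ in $L^2$. After this replacement, Plancherel's formula evaluates the limit as
$$
\frac1\phi\int_{\mathbb R}\frac{6|\hat\chi(\omega)|^2}{G(\omega)^2}\,\frac{d\omega}{2\pi},\qquad G(\omega)=6+\int_{\mathbb R}(1-\cos\omega x)\,j(x)\,dx .
$$
By (1), for $\omega>0$,
$$
\frac{G(\omega)}\omega=\frac6\omega+6\int_0^\omega\frac{1-|\hat\chi(\eta)|^2}{\eta^2}\,d\eta,\qquad\text{so}\qquad\Big(\frac\omega G\Big)'=\frac{6|\hat\chi|^2}{G^2}.
$$
Finally, $G(\omega)/\omega\to\int(1-\cos x)x^{-2}dx=\pi$ as $\omega\to\infty$. The value is therefore $1/(\pi^2\phi)$. Every subsequence has a further subsequence to which this argument applies, so the proposition follows. ∎

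## 6. The condensation transition

### 6.1 Solution of the flow equation

Fix a point $\xi$ at which the second part of (H) holds, and an $\alpha\in(0,1]$ with $\rho_\alpha(\xi)>0$. Define
$$
\phi(r)=\Big(\rho(\xi)^2-\frac{2\log r}{\pi^2t}\Big)^{1/2},\qquad\text{so that}\quad\dot\phi=-\frac1{\pi^2t\phi}.
$$

**Proposition 7.** *One has $p_I(r,\lambda)=\phi(r)+o(1)$, uniformly over $\Lambda^{29}\le r\le N^\alpha/\Lambda^2$, over admissible $\lambda$, and over intervals $I$ with $|I|\ge r\sqrt\Lambda$ that lie within distance $N/t-r\Lambda$ of $N\xi$.*

*Proof.* On this range $\phi\ge\phi_0:=\rho_\alpha(\xi)/2$ for large $N$. Put $\epsilon(r)=\eta\,r^{C_1/t}$, where $C_1$ will be chosen large and $\eta>0$ is any constant so small that $\epsilon\le\phi_0/20$ throughout. It suffices to show that $|p_I-\phi|\le\epsilon(r)$ for large $N$. For $r\le\Lambda^{30}$ this follows from Lemma 4(a).

Suppose that the bound fails for infinitely many $N$. For each such $N$, choose a failing triple $(I,r,\lambda)$ such that the bound holds at all scales up to $r/\Lambda$.

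Let $q\in[\Lambda^{30},r]$. Intervals within distance $q\sqrt\Lambda$ of $I$ lie in the region allowed at scale $q/\Lambda$. For those of length comparable to $q$, Lemma 4(b) shows that w.o.p. the density of $1-f_a$ in model $q$ is within $\frac32\epsilon(q)$ of $\phi(q)$, for any admissible parameter.

*Localization of the flow.* Consider an admissible nonincreasing path $\lambda(q)=h(q)t/q$. The drift of $\sum_{a\in I}f_a$ differs from the sum (2), restricted to $a\in I$, only through cycles and arcs that cross an endpoint of $I$. By Lemma 2(c), w.o.p. there are at most $t^C$ such cycles and at most $(n+1)t^C$ such arcs of length $n$. Their total contribution is at most $qt^C\le|I|t^C/\sqrt\Lambda$.

By Lemma 2(d), replacing $k_{ab}$ by $tk_q(x_a-x_b)$ costs at most $t^C/q$ per label. Therefore
$$
-\frac{d}{d\log q}\,p_I(q,\lambda(q))=\frac1{|I|}\sum_{a\in I}\mathbb E\Big[\ell_af_a\Big(-\dot\lambda-\frac{6t}q\,\hat p_a\Big)\Big]
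+\frac1{t|I|}\int_I\Sigma(v,q,h)\,dv+O\Big(\frac{\mathcal R}{th^2}+\frac1{t^2}\Big). \tag{13}
$$
Here $\mathcal R=|I|^{-1}\sum_{a\in I}\mathbb E[(\lambda\ell_a)^2f_a]\le C$. The quantity $\hat p_a$ is the density of $1-f_b$, averaged over the intervals of length $q$ that contain $x_a$. Up to an error absorbed in $O(t^{-2})$, it may be assumed to lie in $[\phi-2\epsilon,\phi+2\epsilon]$.

*Cycles of intermediate length are rare.* First take $h=3\phi_0$, and denote the corresponding $w_a$ by $w_a^0$. The first term on the right of (13) is at most $-\frac12|I|^{-1}\sum_{a\in I}\mathbb Ew_a^0$. The other terms are $O(1/t)$. Since $\log r\le Ct$,
$$
\int_{\Lambda^{30}}^r\frac1{|I|}\sum_{a\in I}\mathbb Ew^0_a\,\frac{dq}q\le C. \tag{14}
$$

Call $(v,q)$ *exceptional* if $v$ is within $qt^{1/4}$ of an endpoint of $I$, or if
$$
\sum_{|x_a-v|\le qt^{1/4}}\mathbb Ew_a^0>qt^{-1/4}.
$$
By (14), the exceptional set has measure at most $Ct^{1/2}$ for $|I|^{-1}dv\,dq/q$. Along any sequence of non-exceptional pairs, both hypotheses of Proposition 5 hold with $\phi(q)$ and tolerance $2\epsilon(q)$. Its conclusion is therefore uniform over these pairs.

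*Cancellation of the merging term.* Now use the two paths
$$
\lambda^\pm(q)=\lambda+6t\int_q^r\big(\phi(q')\pm2\epsilon(q')\big)\frac{dq'}{q'^2}.
$$
They are admissible, because $q\lambda^\pm(q)$ is a convex combination of $r\lambda$ and numbers comparable to $t$. The first term on the right of (13) is nonnegative for $\lambda^+$ and nonpositive for $\lambda^-$.

Since $h\ge t^{-1/3}$, the other terms contribute $O(t^{-1/3}\log t)$ over $q\ge r/t^2$. For smaller $q$, one has $h=6(\phi\pm2\epsilon)+o(1)\ge5\phi_0$. Hence $(\lambda\ell_a)^2f_a\le Cw_a^0$, and by (14) the term containing $\mathcal R$ contributes $O(1/t)$. The exceptional pairs contribute $O(t^{-1/2})$. At all remaining pairs,
$$
\Sigma/t=-\dot\phi+O(\epsilon/t)+o(1/t).
$$

Integrate (13) along both paths, using Lemma 4(a) at $q=\Lambda^{30}$. This gives
$$
|p_I(r,\lambda)-\phi(r)|\le o(1)+\frac Ct\int_{\Lambda^{30}}^r\epsilon(q)\frac{dq}q\le o(1)+\frac C{C_1}\epsilon(r),
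$$
where $C$ does not depend on $C_1$ or $\eta$. Taking $C_1=2C$ contradicts the choice of the triple. ∎

### 6.2 Proof of Theorem 1

Let $I_\xi=[N\xi,N\xi+N/(2t)]$ and
$$
n_N(\xi)=\frac{\#\{a\in I_\xi:\ell_a\ge L\}}{|I_\xi|}.
$$
These functions are uniformly bounded and have uniformly bounded support. For (i), it suffices to show that $\int\mathbb E|n_N-\rho_\alpha|\,d\xi\to0$.

**Upper bound.** If $\rho(\xi)=0$, then $n_N(\xi)\to0$ by (H). Otherwise, take $0<\alpha'<\alpha$ with $\rho_{\alpha'}(\xi)>0$. Put $r=N^{\alpha'}/\Lambda$ and $\lambda=t^2/r$, so that $\lambda L\to\infty$. Cut $I_\xi$ into intervals with lengths in $[r/2,r]$. Lemma 4(b) for model $\infty$, together with Proposition 7, gives
$$
\mathbb E\big(n_N(\xi)-\rho_{\alpha'}(\xi)\big)_+\to0 .
$$
The infimum of $\rho_{\alpha'}(\xi)$ over these $\alpha'$ is $\rho_\alpha(\xi)$, also when the latter vanishes. Hence
$$
\int\mathbb E(n_N-\rho_\alpha)_+\,d\xi\to0 . \tag{15}
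$$

**Lower bound for $\alpha<1$.** Suppose that $\rho_\alpha(\xi)>0$, and put $r=Lt^2$ and $\lambda=t^{2/3}/r$. The first $L$ trajectories along an orbit of model $r$ meet an exchange of larger scale with probability at most $CLt/r$. Thus
$$
\mathbb P(\ell_a\ge L)\ge\mathbb E\big(1-e^{-\lambda\ell_a(r)}\big)-\lambda L-CLt/r .
$$
Proposition 7, applied with a slightly larger exponent, gives $\liminf\mathbb En_N(\xi)\ge\rho_\alpha(\xi)$. With (15), this proves (i) for $\alpha<1$.

**The macroscopic scale.** Apply Lemma 3 with $\bar r=\infty$ and $I=[-2KN,2KN]$. All exchanges are then internal, and $Z=0$. Fix $A>1$, and choose
$$
\lambda(r)=\begin{cases}t^{2/3}/r,&r\le N,\\[2pt] N^{-1}\max\{A,\,(tN^2/r^2)^{2/3}\},&r\ge N.\end{cases}
$$

At $r=N/\Lambda^2$, Proposition 7 and Fatou's lemma give $\mathbb EF_r\le N(1-m+o(1))$. From there to $r=N$, the drift (3) integrates to $O(Nt^{-1/3}\log\Lambda)=o(N)$.

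For $r\ge N$, the drift is at most $CN(tN^2/r^2)^{-1/3}$ while $\lambda$ decreases, and at most $CN(tN^2/r^2)A^{-2}$ afterwards. Both parts integrate to $O(NA^{-1/2})$. Therefore
$$
\liminf_{N\to\infty}\frac1N\sum_a\mathbb E\big(1-e^{-A\ell_a/N}\big)\ge m-CA^{-1/2}. \tag{16}
$$
If $L=o(N)$, it follows that $\liminf\int\mathbb En_N\,d\xi\ge m$. With (15), this proves (i) for $\alpha=1$.

**The Poisson–Dirichlet law.** Let $(L_i)$ be a subsequential limit in law of the ordered cycle lengths divided by $N$. Part (i) gives $\sum_iL_i\le m$ almost surely, and (16) gives $\mathbb E\sum_iL_i\ge m$. Hence $\sum_iL_i=m$ almost surely. This proves (ii) when $m=0$.

Let $m>0$. Every pair has exchange rate at least $(4KN)^{-2}$ at all times. The exchanges thus contain an independent Poisson component that is uniform over pairs and times and has mean at least $ct$. Adding one uniform exchange changes its law by $O(t^{-1/2})$ in total variation. It also multiplies $\tau$ by an independent uniform transposition.

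A transposition that involves a cycle shorter than $\delta N$ changes each normalized ordered length by at most $2\delta$. In the limit, the operation therefore performs one uniform split–merge step on $(L_i/m)$ with probability $m^2$, and otherwise leaves it unchanged. So the law of $(L_i/m)$ is invariant under the split–merge chain.

Diaconis, Mayer-Wolf, Zeitouni and Zerner [7] proved that PD(1) is the only invariant probability law of this chain on decreasing sequences with sum one. This proves (ii). ∎

## 7. Summary of results and future prospects

For $\beta\ge1$ and under (H), the jumps of the Dunkl process of type $A$ condense at an explicit time of order $\log N$. Each unit of logarithmic scale lowers the *square* of the density of long cycles by $2/(\pi^2t)$. A condensate remains wherever the initial density is large enough to survive all the scales up to $N$. The parameter $\beta$ and the radial dynamics enter only through Lemma 2, which explains why the transition does not depend on them.

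Three questions are left open. The first is the range $\beta<1$, where particles collide and the jumps accumulate. The second is the width of the critical window, since Theorem 1 determines $t_c$ only to leading order. The third is the root system of type $B$, where the cycles carry signs and the effect of the Bessel index on the condensate remains to be found.
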